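# Tuning One Exponent Can Destroy the Coverage of Symmetric Conformal Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

Symmetric Aggregated Conformal Prediction (SACP) turns the scores of $K$ models into e-values and merges them through a sum of $p$-th powers. Each fixed exponent gives coverage at least $1-\alpha$. The variant SACP++ selects the exponent with the smallest prediction sets and was proposed as retaining this guarantee. We determine what the selection costs, and find that the answer depends on the sign of $p$. With $n$ calibration points and as many test points, searching over all positive exponents costs $O(\sqrt{K\log(2K)/n})$. Searching over any interval of negative exponents can reduce coverage to $3e^{-\alpha n/6}$ with only two models. Asymptotic coverage can also be arbitrarily small on a fixed, finitely supported problem. For a uniform grid of $G\ge2$ negative exponents, with $K\ge2$ and $\alpha<1/2$ fixed, the worst-case loss has exact order $\min\{1,G/\sqrt n\}$. Selecting among $G$ split conformal predictors costs only $O(\sqrt{\log G/n})$.

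## 1 Introduction

Prediction sets are useful when they are both reliable and small. Conformal prediction (CP) supplies reliability for any fixed score (Vovk, Gammerman, and Shafer 2005), so much of the practical effort goes into finding a score that makes the sets small.

When several models are available, their scores can be merged. Alami, Zakharia, and Ben Taieb (2025) propose SACP, which divides each score by its mean over the calibration points and the candidate test point, and then applies a symmetric function. Their SACP++ chooses this function among the power sums $\sum_k x_k^p$, $p\in\mathbb R$, by minimizing the average set size on unlabeled test data. They infer its validity from the validity of each fixed exponent.

That inference omits selection bias, but existing theory suggests the omission should be harmless. For split CP, choosing among $G$ scores costs $O(\sqrt{\log G/n})$ in coverage (Yang and Kuchibhotla 2024), and tuning a family of bounded VC dimension costs $O(n^{-1/2})$ (Zeng et al. 2025). SACP++ tunes one smooth parameter, and with well-behaved scores the test point changes the normalization by only $O(1/n)$. We therefore ask: *How much coverage can tuning the exponent lose? And does it matter which exponents are searched?*

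We show that almost all coverage can be lost. Under a negative exponent, a test point breaks near-ties against itself. This rarely matters for a fixed exponent, but size minimization finds the exponents at which it does. Our contributions are the following.

- We prove that SACP++ can have **exponentially small coverage** with two models, and arbitrarily small asymptotic coverage on a problem that does not depend on $n$.
- We find the **exact order of the worst-case loss** for a uniform grid of $G$ negative exponents, namely $\min\{1,G/\sqrt n\}$.
- We show that the whole positive half-line can be searched at a cost of order $n^{-1/2}$, and we give a small modification of SACP for which this holds over all exponents.

## 2 Background

We fix $K$ trained models with positive nonconformity scores, collected in a vector $s(x,y)\in(0,\infty)^K$. There are $n$ calibration points and $M\ge1$ test points, all i.i.d. Write
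$$Z_i=s(X_i,Y_i),\qquad S=\sum_{i=1}^nZ_i,\qquad h=\lfloor\alpha(n+1)\rfloor,$$
where $\alpha\in(0,1)$ and we assume $h\ge1$. Products and quotients of vectors are coordinatewise. In classification, a model's score is one minus the probability it assigns to the label.

**SACP.** For real $p\ne0$ let $f_p(x)=\operatorname{sgn}(p)\sum_kx_k^p$, and let $f_{+\infty}=\max$ and $f_{-\infty}=\min$. We discard $p=0$, which accepts every label. When the candidate test point has score vector $s$, the aggregated score of a vector $z$ is
$$F^p_s(z)=f_p\Big(\frac{z}{S+s}\Big).$$
The e-values carry an extra factor $n+1$, which affects no comparison. We say that $s$ is *accepted* if
$$\#\{i\le n:\ F^p_s(Z_i)\ge F^p_s(s)\}\ \ge\ h. \tag{1}$$
The prediction set is $\mathcal C^p(x)=\{y: s(x,y)\text{ is accepted}\}$. Rule (1) is the upper-quantile rule of Alami et al. for $p>0$ and their lower-quantile rule for $p<0$.

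**SACP++.** Given a set $\mathcal P$ of candidate exponents, SACP++ selects
$$\hat p\in\arg\min_{p\in\mathcal P}\ \frac1M\sum_{i=n+1}^{n+M}|\mathcal C^p(X_i)|.$$
It is defined with $p$ ranging over $\mathbb R$ and implemented by a grid search, over $[-8,8]$ in classification, with $\pm\infty$ added. Let $\operatorname{err}(p)$ be the fraction of test labels missed by $\mathcal C^p$. The marginal coverage of SACP++ is
$$\operatorname{Cov}_n=1-\mathbb E\operatorname{err}(\hat p).$$
Our results hold for any choice of minimizer. Table 1 summarizes them.

| Candidates | Worst-case coverage loss | Reference |
|---|---|---|
| $G$ split conformal predictors | $O(\sqrt{\log G/n})$ | Yang and Kuchibhotla (2024) |
| SACP, one fixed exponent | none | Alami et al. (2025) |
| SACP, all positive exponents | $O(n^{-1/2})$ | Theorem 3.5 |
| SACP, uniform grid of $G\ge2$ negative exponents | $\Theta(\min\{1,G/\sqrt n\})$ | Theorems 3.5 and 3.6 |
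| SACP, an interval of negative exponents | at least $1-\alpha-3e^{-\alpha n/6}$ | Theorem 3.2 |

*Table 1: The cost of selection, for fixed $K\ge2$, fixed $\alpha<1/2$ and $M\ge n$.*

## 3 The Cost of Tuning the Exponent

A small example shows the role of the sign. Take $s=(1,2)$, $z=(2,1)$ and $S=(t,t)$. Then
$$F^{1}_s(s)-F^{1}_s(z)=\frac1{t+2}-\frac1{t+1}<0,\qquad F^{-1}_s(s)-F^{-1}_s(z)=\frac12>0,$$
and the same holds with $s$ and $z$ exchanged. For $p=1$, whichever vector is tested looks the more conforming of the two. For $p=-1$, it looks the less conforming. The general form of this observation is as follows.

**Proposition 3.1.** *Fix $S$ and $p$. There is a function $V:(0,\infty)^K\to\mathbb R$ such that, for all $s,z$:*

- *if $p>0$, then $F_s^p(z)<F_s^p(s)$ implies $V(z)<V(s)$;*
- *if $p<0$, then $F_s^p(z)>F_s^p(s)$ implies $V(z)>V(s)$, and likewise with $\ge$ in place of $>$.*

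Thus a positive exponent treats the test point at least as favorably as the single ranking $V$ does, and a negative exponent treats it at most as favorably.

### Theoretical analysis

The proofs are collected in Appendix A. All counterexamples are binary classification problems and apply to every test size $M$.

#### An interval of exponents

**Theorem 3.2 (Collapse with two models).** *Suppose that $\mathcal P$ contains a nondegenerate interval of negative numbers. For every $n$ and $\alpha$ there is a problem with $K=2$ models and $\lceil4/\alpha\rceil$ possible inputs such that*
$$\operatorname{Cov}_n\le 3e^{-\alpha n/6}.$$

This problem depends on $n$, and its scores span a very large range. Neither dependence on $n$ nor a growing range is needed if we allow more models.

**Theorem 3.3 (Collapse on a fixed problem).** *For every $\alpha,\eta\in(0,1)$ there is a problem with finitely many inputs and finitely many models such that, whenever $\mathcal P$ contains a neighborhood of $-1$,*
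$$\limsup_{n\to\infty}\operatorname{Cov}_n\le\eta.$$

These constructions balance many scores against each other. A near-doubling of the error rate requires no exact balance.

**Proposition 3.4.** *Let $0<\beta<\alpha\le1/2$, and suppose that $\mathcal P$ contains a nondegenerate interval of negative numbers. There is a problem with two models and three inputs such that $\limsup_n\operatorname{Cov}_n\le1-2\beta$. This persists under all sufficiently small changes of the scores and input probabilities.*

**Remark 1.** In Theorem 3.3 and Proposition 3.4, replacing one observation changes the aggregated e-values of the others by $O(1/n)$, uniformly over bounded sets of exponents. Stability and smooth dependence on a scalar parameter therefore do not make tuning safe.

#### A grid of exponents

The next bound applies to regression and classification, to any selection rule, and without moment assumptions.

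**Theorem 3.5 (Upper bound).** *Let $\mathcal P$ consist of $G\ge0$ exponents in $[-\infty,0)$ and any subset of $(0,\infty]$. For a universal constant $C$,*
$$1-\alpha-\operatorname{Cov}_n\ \le\ \mathbb E\sup_{p\in\mathcal P}\big(\operatorname{err}(p)-\alpha\big)_+\ \le\ C\Big(G+\sqrt{\log(2K)}\Big)\sqrt{\frac{K}{\min\{n,M\}}}.$$

The linear dependence on $G$ is attained on ordinary grids.

**Theorem 3.6 (Lower bound).** *Fix $\alpha<1/2$ and $0<q_-<q_+$. There are $c>0$ and $n_0$ with the following property. Let $n\ge n_0$, $K\ge2$ and $G\ge2$, and let $\mathcal P$ contain the $G$ equally spaced points from $-q_+$ to $-q_-$. Then some problem with $K$ models has*
$$\operatorname{Cov}_n\le1-\alpha-c\min\{1,G/\sqrt n\}.$$

**Remark 2.** For fixed $K\ge2$ and $M\ge n$, SACP++ on such a grid is asymptotically valid, uniformly over problems, if and only if $G=o(\sqrt n)$. For split conformal candidates, $\log G=o(n)$ suffices.

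### A tuning-safe SACP method

Let $\mathcal C_0^p$ be defined by (1) with the denominator $S+s$ replaced by $S$, and put $\overline{\mathcal C}^p=\mathcal C^p\cup\mathcal C_0^p$.

**Proposition 3.7.** *For each fixed $p$, the set $\overline{\mathcal C}^p$ has coverage at least $1-\alpha$. For any data-dependent exponent $\hat p$, of either sign, both $\mathcal C_0^{\hat p}$ and $\overline{\mathcal C}^{\hat p}$ have coverage at least*
$$1-\alpha-C\sqrt{K\log(2K)/\min\{n,M\}}.$$

The collapse is therefore caused by the test score in the denominator, which is the same term that makes each fixed exponent exactly valid.

## 4 Related Work

The closest results concern selection among split conformal predictors. Yang and Kuchibhotla (2024) prove the $\sqrt{\log G/n}$ bound, and Zeng et al. (2025) bound the tuning bias of parametric families by an empirical process. Proposition 3.7 applies their approach. These bounds require each candidate's score function to be fixed before the test point is seen. SACP is a full conformal method built on the normalization of Balinsky and Balinsky (2024), and our lower bounds show that their conclusions fail for it.

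Selection can also be corrected. Liang, Zhu, and Barber (2024) include the hypothesized test label in the selection step, and Hegazy et al. (2025) randomize the choice. Li et al. (2026) run SACP++ as a baseline with a separate tuning split. These works do not bound the loss of SACP++ as originally defined.

Our analysis also relates to training-conditional coverage. Bian and Barber (2023) show that it can fail for full CP. Liang and Barber (2025) and Amann (2025) recover it under stability, for a single algorithm, using slightly inflated sets or regularity conditions. We treat uninflated sets simultaneously over a family of algorithms. Our use of pairwise comparisons recalls the tournament argument of Barber et al. (2021), and $V$ plays the role of a potential for a cyclically monotone map (Rockafellar 1966).

## 5 Conclusion

Tuning the exponent of SACP costs $O(n^{-1/2})$ over the whole positive half-line. On the negative half-line, each grid point can cost that much, and an interval can cost nearly all coverage. Safe options are to use few negative exponents, to tune on separate data, or to use $\overline{\mathcal C}^p$.

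These are worst-case results based on nearly tied scores. They are consistent with the near-nominal coverage that Alami et al. report on benchmarks. We leave open the sharp dependence on $K$ and lower bounds for regression with absolute residuals.

## A Proofs of results

### Proof of Proposition 3.1

For finite $p$, set
$$V(z)=\sum_k\int_1^{z_k}|p|\,t^{p-1}(S_k+t)^{-p}\,dt.$$
Then
$$V(z)-V(s)-\big[F_s^p(z)-F_s^p(s)\big]=\sum_k\int_{s_k}^{z_k}|p|\,t^{p-1}\big[(S_k+t)^{-p}-(S_k+s_k)^{-p}\big]dt.$$
The bracket in the integrand has the sign of $-p(t-s_k)$. Each oriented integral is therefore nonpositive for $p>0$ and nonnegative for $p<0$, which gives the claims.

For $p=\pm\infty$, set $V(z)=F_z^p(z)$ and write $v=V(s)\in(0,1)$. If $p=+\infty$, then $S_k+s_k\le S_k/(1-v)$ for all $k$. So $F_s^p(z)<v$ implies $z_k<vS_k/(1-v)$ for all $k$, that is, $V(z)<v$. If $p=-\infty$, all these inequalities reverse, and the argument gives both the strict and the weak implication. ∎

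### A reduction for the lower bounds

**Lemma A.1.** *Every distribution on a bounded subset of $(0,\infty)^K$ is, up to a constant factor, the distribution of $Z_1$ in a binary classification problem for which $\operatorname{err}(\hat p)=\max_{p\in\mathcal P}\operatorname{err}(p)$.*

*Proof.* Rule (1) is scale invariant, so assume the distribution lives in $(0,1/2)^K$. Draw $X$ from it, let $Y=1$, and let model $k$ give label 1 the probability $1-X_k$. The true label has score vector $X$. The other label has score vector $\mathbf 1-X$, which strictly exceeds every $Z_i$ in every coordinate and is always rejected. Hence the average set size is $1-\operatorname{err}(p)$. ∎

It is thus enough to specify a score distribution and an exponent $p^*\in\mathcal P$ depending on the calibration data. Then $\operatorname{Cov}_n$ is at most the probability that a fresh score vector is accepted at $p^*$.

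**Notation.** For a distribution on atoms $0,\dots,m$, we identify a model with the vector $u\in(0,\infty)^{m+1}$ of its scores on the atoms. Define
$$H_j(x,q)=\sum_{\text{models }u}\Big(\frac{\langle x,u\rangle}{u_j}\Big)^q.$$
Let $N=(N_0,\dots,N_m)$ be the calibration counts and $\delta_l$ the $l$-th unit vector. When atom $l$ is tested at exponent $-q$, atom $j$ has aggregated score $-H_j(N+\delta_l,q)$. Suppose that $l\ge1$ and that, at $(N+\delta_l,q)$,
$$H_j>H_{j+1}\ \text{ for }1\le j<l,\qquad H_j<H_{j+1}\ \text{ for }l\le j<m. \tag{2}$$
Then only atoms $0$ and $l$ can be counted in (1), so atom $l$ is rejected if $N_0+N_l<h$.

### Proof of Theorem 3.2

Let $-q_0$ be interior to the interval. Take the uniform distribution on $m+1=\lceil4/\alpha\rceil$ atoms, and set
$$\epsilon=\frac1{2m^2},\qquad a_j=1+\epsilon j,\qquad d_j=n+1+\epsilon\big(j+\tfrac12\big),$$
$$g_1=0,\qquad g_{j+1}=g_j+\big(a_j^{-q_0}-a_{j+1}^{-q_0}\big)d_j^{q_0}.$$
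The first model is $(a_0,\dots,a_m)$. For a large number $L$, the second is
$$b_0=L,\qquad b_j=(1+g_jL^{-q_0})^{-1/q_0}\quad(1\le j\le m).$$

Fix a count vector with $N_0\ge1$, and define
$$\lambda=1+\frac{\epsilon\sum_jjN_j}{n+1}\in\Big[1,1+\frac1{2m}\Big],\qquad q=q_0\Big(1+\frac{\log(\lambda/N_0)}{\log L}\Big).$$
Let $L\to\infty$ with $n$ fixed. Then $q\to q_0$ and $L^q=L^{q_0}(\lambda/N_0)^{q_0}$. For $l,j\ge1$ it follows that
$$\langle N+\delta_l,a\rangle=(n+1)\lambda+\epsilon l,\qquad \langle N+\delta_l,b\rangle^q=(\lambda L)^{q_0}(1+o(1)),$$
$$b_j^{-q}=1+(g_j+o(1))L^{-q_0}.$$
Consequently, at $(N+\delta_l,q)$ and for $1\le j<m$,
$$H_j-H_{j+1}\longrightarrow\big(a_j^{-q_0}-a_{j+1}^{-q_0}\big)\Big[\big((n+1)\lambda+\epsilon l\big)^{q_0}-(\lambda d_j)^{q_0}\Big].$$
This limit has the sign of $l-\lambda(j+\frac12)$, and $j<\lambda(j+\frac12)<j+1$. So for large $L$, condition (2) holds for every $l\ge1$ at the same exponent $-q\in\mathcal P$.

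When atom $0$ is tested, $H_0$ stays bounded while $H_j\to\infty$ for $j\ge1$. For large $L$, atom $0$ is therefore rejected if $N_0<h$.

There are finitely many count vectors, so one $L$ works for all of them. Lemma A.1 gives
$$\operatorname{Cov}_n\le\mathbb P(N_0=0)+\mathbb P(N_0+N_1\ge h)\le e^{-n/(m+1)}+2^{-h}e^{2n/(m+1)},$$
where the last term is Markov's inequality for $2^{N_0+N_1}$. Since $4/\alpha\le m+1\le5/\alpha$ and $h\ge\alpha n-1$, this is at most
$$e^{-\alpha n/5}+2e^{-(\log2-1/2)\alpha n}\le3e^{-\alpha n/6}.\qquad∎$$

### Proof of Theorem 3.3

We first show that a finite ensemble can reproduce a prescribed local behavior, exactly to first order and approximately to second order. Let $[m]=\{1,\dots,m\}$, let $\Sigma=\{x\in\mathbb R^{m+1}:\sum_{i=0}^mx_i=1\}$, and let $\pi\in\Sigma$ be the uniform vector. For parameters $\omega=(\ell,w,v)$ and $j\in[m]$, put
$$T_j(x,\theta)=-\ell_j+\sum_{i\in[m]\setminus\{j\}}w_{ji}x_i+x_0\,g_j(\theta),\qquad g_j(\theta)=\sum_{\gamma=1}^3v_{j\gamma}e^{\gamma\theta}.$$

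**Lemma A.2.** *Suppose that all $w_{ji}$ with $i\ne j$ and all $v_{j\gamma}$ are positive, and let $\varepsilon>0$. There are a finite ensemble, constants $W,\Lambda>0$ and a function $\Gamma$ such that, for all $j\in[m]$ and all $(x,\theta)$ in a neighborhood of $(\pi,0)$ in $\Sigma\times\mathbb R$,*
$$\big|W^{-1}H_j(x,1+\theta/\Lambda)-\Gamma(x,\theta)-T_j(x,\theta)\big|\le\varepsilon\big(\|x-\pi\|^2+\theta^2\big).$$

*Proof.* For an integer $r\ge2$, set $L=2^r$, $\Lambda=2\log L$, $W=r^2L^6$ and $q=1+\theta/\Lambda$. We use three kinds of models, with unspecified coordinates equal to 1. We compute their contributions to $H_j/W$, $j\in[m]$, as $r\to\infty$.

1. Take $rW$ copies of the model with $u_i=e^{\ell_i/r}$ for $i\in[m]$, and let $\Gamma=r\langle x,u\rangle^q$. Their contribution, minus $\Gamma$, is
$$\langle x,u\rangle^q\,r\,(e^{-q\ell_j/r}-1)\to-\ell_j.$$
2. For each ordered pair $i\ne j$ in $[m]$, take $W/r^2$ copies of the model with $u_i=r$ and $u_j=1/(rw_{ji})$. They contribute $O(1/r)$ at atoms other than $j$, and at atom $j$ they contribute
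$$r^{2\theta/\Lambda}\big(w_{ji}x_i+O(1/r)\big)^q\to w_{ji}x_i.$$
3. For each $j\in[m]$ and $\gamma\in\{1,2,3\}$, take $W/L^{2\gamma}$ copies of the model with $u_0=L^\gamma$ and $u_j=1/(L^\gamma v_{j\gamma})$. They contribute $O(1/L)$ at atoms other than $j$, and at atom $j$ they contribute
$$e^{\gamma\theta}\big(v_{j\gamma}x_0+O(1/L)\big)^q\to v_{j\gamma}x_0e^{\gamma\theta}.$$

Thus $H_j/W-\Gamma\to T_j$. These functions are holomorphic on a fixed complex neighborhood of $(\pi,0)$ where all $\operatorname{Re}x_i>0$. The convergence is uniform on such a neighborhood and locally uniform in $\omega$. By Cauchy's estimates, the first and second derivatives at $(\pi,0)$ also converge locally uniformly in $\omega$.

Let $J_r(\omega)$ list the values and gradients at $(\pi,0)$ of the functions $H_j/W-\Gamma$ on $\Sigma\times\mathbb R$. Let $J(\omega)$ do the same for the $T_j$. The map $J$ is linear, and it is onto. Indeed, each $j$ has its own parameters, the functions $1$, $x_0$ and $x_i$ for $i\in[m]\setminus\{j\}$ span the affine functions on $\Sigma$, and $x_0(e^{2\theta}-e^\theta)$ equals $\pi_0\theta$ to first order.

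Let $J^\dagger$ be a linear right inverse of $J$, and fix a small $\rho>0$. For large $r$, the continuous map
$$\xi\mapsto J(\omega+J^\dagger\xi)-J_r(\omega+J^\dagger\xi)$$
sends the ball $\|\xi\|\le\rho$ into itself. By Brouwer's theorem it has a fixed point $\xi$. Then $\omega'=\omega+J^\dagger\xi$ satisfies $J_r(\omega')=J(\omega)$.

For the ensemble built from $\omega'$, the difference in the statement has zero value and gradient at $(\pi,0)$. Its Hessian there has norm $O(\rho)+o(1)$, which is below $\varepsilon$ for small $\rho$ and large $r$. Taylor's theorem completes the proof. ∎

**Choice of the target.** Take $m\ge2$ such that $\pi_0=1/(m+1)$ satisfies $\pi_0\le\eta/3$ and $2\pi_0<\alpha$. Take $R>4$ such that a $\chi_1^2$ variable lies in $[2/R,R/2]$ with probability at least $1-\eta/3$. Set
$$B_j=R^{2j}\ \ (j\in[m]),\qquad B_0=-\sum_{j\in[m]}B_j,\qquad\sigma^2=\sum_{j=0}^m\pi_jB_j^2.$$
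Choose $\ell$ with $\ell_{j+1}-\ell_j=R^{2j+1}$, and let $w_{ji}=\ell_j-\ell_i-B_i(j-i)$. Then $w_{ii}=0$, and $w_{ji}>0$ for $i\ne j$ because $B_j<\ell_{j+1}-\ell_j<B_{j+1}$. On $\Sigma$ we get
$$T_j-T_{j+1}=\sum_{i\in[m]}B_ix_i+x_0\big(R^{2j+1}+g_j(\theta)-g_{j+1}(\theta)\big).$$
By invertibility of the Vandermonde matrix, the first three Taylor coefficients of each $g_j$ can be prescribed freely. Adding one large constant to all $v_{j\gamma}$ makes them positive and leaves the differences unchanged. We may therefore arrange that, for $1\le j<m$,
$$T_j-T_{j+1}=\langle B,x\rangle-\frac{x_0}{\pi_0}\Big(\theta+\frac{R^{2j+1}}{\sigma^2}\theta^2+O(|\theta|^3)\Big). \tag{3}$$

**Choice of the exponent.** Draw the atoms from $\pi$. On the event $N_0\ge1$, whose probability tends to one, define
$$x^l=\frac{N+\delta_l}{n+1},\qquad\theta_n=\frac{\pi_0\langle B,N\rangle}{N_0},\qquad\chi_n=\frac{\pi_0\langle B,N\rangle^2}{\sigma^2N_0}.$$
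Since $\langle B,\pi\rangle=0$, the central limit theorem shows that $\chi_n$ converges in law to $\chi_1^2$. It also provides a constant $D$ such that
$$(n+1)\max_{l\in[m]}\big(\|x^l-\pi\|^2+\theta_n^2\big)\le D \tag{4}$$
with probability at least $1-\eta/3-o(1)$. This constant does not depend on the ensemble.

Now fix the ensemble given by Lemma A.2 with $\varepsilon=1/(2D)$, and take $q_n=1+\theta_n/\Lambda$. With probability tending to one, $-q_n\in\mathcal P$.

**Rejection of every atom in $[m]$.** Suppose that $n$ is large, that (4) holds, and that $2/R\le\chi_n\le R/2$. By (3) and Lemma A.2, for all $l\in[m]$ and $1\le j<m$,
$$\Big|\frac{n+1}{W}(H_j-H_{j+1})(x^l,q_n)-\big(B_l-R^{2j+1}\chi_n\big)\Big|\le1+O(n^{-1/2}).$$
Moreover $2B_j\le R^{2j+1}\chi_n\le B_{j+1}/2$. Hence $B_l-R^{2j+1}\chi_n$ is at least $16$ for $j<l$ and at most $-16$ for $j\ge l$.

By homogeneity of $H_j$ in $x$, condition (2) holds for every $l\in[m]$. Since $2\pi_0<\alpha$, we also have $N_0+N_l<h$ for all such $l$ with probability tending to one. Only atom $0$ can then be accepted, and Lemma A.1 gives $\limsup_n\operatorname{Cov}_n\le\pi_0+2\eta/3\le\eta$. ∎

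### Proof of Proposition 3.4

For $v>1$, consider the score vectors $z^A=(e^{-1},e^v)$ and $z^B=(e,e^{-v})$. Let $r=(S_1+s_1)/(S_2+s_2)$. The difference $F_s^{-q}(z^B)-F_s^{-q}(z^A)$ is a positive multiple of $r^q\sinh q-\sinh(qv)$. It therefore has the sign of
$$\log r-\kappa(q),\qquad\text{where }\ \kappa(q)=\frac1q\log\frac{\sinh(qv)}{\sinh q}=\int_1^v\coth(qt)\,dt. \tag{5}$$
The function $\kappa$ is continuous and strictly decreasing.

Give $z^A$ and $z^B$ the same mass $\beta'\in(\beta,\alpha)$, and put the remaining mass on a vector $z^O$. Let $-q_0$ be interior to the interval. At $v=1$ and $z^O=(\frac14,\frac14)$, the two mean scores are equal and $\kappa=0$. For $v$ slightly above 1, a small change of $z^O_1$ therefore makes the log ratio of the first mean score to the second equal to $\kappa(q_0)$. Both $z^A$ and $z^B$ still strictly exceed $z^O$ in each coordinate.

By the law of large numbers, both sides of
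$$\log\frac{S_1+z_1^A}{S_2+z_2^A}<\log\frac{S_1+z_1^B}{S_2+z_2^B}$$
converge to $\kappa(q_0)$. With probability tending to one, some $-q\in\mathcal P$ has $\kappa(q)$ strictly between them. By (5), each of $z^A$ and $z^B$ then has a strictly larger aggregated score than the other two atoms when it is tested. With probability tending to one, each also has fewer than $h$ calibration copies, so both are rejected. Lemma A.1 gives $\limsup_n\operatorname{Cov}_n\le1-2\beta'$.

The argument uses three conditions: the two masses lie in $(\beta,\alpha)$, the coordinates of the atoms are strictly ordered as above, and the log ratio of the means lies strictly between two values of the critical log ratio on the interval. The critical ratio depends continuously on the atoms, so all three conditions are open. ∎

### Proof of Theorem 3.5

Let $P_n$ and $Q$ be the empirical distributions of the calibration and test samples. For a class $\mathcal A$ of sets, write $\Delta(\mathcal A)=\sup_{A\in\mathcal A}|P_n(A)-Q(A)|$.

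Over a class of VC dimension $d$, the expected uniform deviation of an empirical measure on $n$ i.i.d. points is at most $C\sqrt{d/n}$ (Vershynin 2018, Theorem 8.3.23). Applying this to both samples gives
$$\mathbb E\Delta(\mathcal A)\le2C\sqrt{d/\min\{n,M\}}. \tag{6}$$

**Lemma A.3.** *Let $\mathcal H$ be the class of sets $\{z:f_p(wz)<t\}$, over all exponents $p$, all $w\in(0,\infty)^K$ and all $t\in\mathbb R$. Its VC dimension is $O(K\log(2K))$.*

*Proof.* Fix $d$ points. For finite $p$, form the $d\times(K+1)$ matrix with one row $(z_1^p,\dots,z_K^p,1)$ for each point $z$. A subset cut out at this exponent is the set of negative coordinates of a vector in the column space. By Sauer's lemma there are at most $(d+1)^{K+1}$ such subsets.

The sign vectors of the column space are determined by the signs of the minors of the matrix (Björner et al. 1999, Chapter 3). There are at most $\binom{d+K+1}{K+1}\le(d+1)^{K+1}$ minors. Each is a sum of at most $(K+1)!$ terms $\pm\lambda^p$ with $\lambda>0$, so it either vanishes identically or has fewer than $(K+1)!$ real zeros.

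The real line thus splits into at most $2(K+1)!\,(d+1)^{K+1}$ points and intervals on which all these signs are constant. Each of $p=\pm\infty$ adds at most $(d+1)^K$ subsets. Shattering requires $2^d\le4(K+1)!\,(d+1)^{2K+2}$, which gives the claim. ∎

**Positive exponents.** Fix $p>0$, and suppose that some test vector is rejected. Among the rejected test vectors, let $s$ minimize the function $V$ of Proposition 3.1. The set $A=\{z:F_s^p(z)<F_s^p(s)\}$ belongs to $\mathcal H$. By (1), it contains at least $n+1-h\ge(1-\alpha)n$ calibration vectors.

Every test vector in $A$ has a smaller value of $V$ than $s$, and so is accepted. Hence $\operatorname{err}(p)\le1-Q(A)$, and
$$\sup_{p>0}\operatorname{err}(p)\le\alpha+\Delta(\mathcal H). \tag{7}$$

**Negative exponents.** Here the same reasoning bounds the error from below. We convert this into an upper bound by using its exact mean.

Fix $p<0$. Attach independent uniform variables $U_i$ to all observations, and let $\succ$ be the lexicographic order on pairs. For a test point $(s,u)$, put
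$$A_{s,u}=\{(z,u'):\ (F_s^p(z),u')\succ(F_s^p(s),u)\}.$$
Call the test point *retained* if $A_{s,u}$ contains at least $h$ calibration points. Let $\mathcal E_p$ be the fraction of test points that are not retained. Retained points are accepted, so $\operatorname{err}(p)\le\mathcal E_p$. For each test point, the $n+1$ pairs being compared are exchangeable and almost surely distinct. Therefore
$$\mathbb E\,\mathcal E_p=\alpha_n:=\frac h{n+1}\le\alpha.$$

The sets $A_{s,u}$ belong to the class $\mathcal A_p$ of all sets $\{(z,u'):(f_p(wz),u')\succ(t,u)\}$. This class has VC dimension at most $K+2$. For finite $p$, each of its sets agrees on any finite sample with a halfspace in the coordinates $(z_1^p,\dots,z_K^p,u')$, obtained by giving $u'$ a small positive weight. For $p=-\infty$, each set is an intersection of one member from each of the $K$ nested families $\{(z_k,u')\succ(t_k,u)\}$, and such intersections cannot shatter $K+1$ points.

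Suppose that some test point is retained, and choose a retained $(s,u)$ that maximizes $(V(s),u)$ lexicographically. By Proposition 3.1, every test point $(z,u')\in A_{s,u}$ has $(V(z),u')\succ(V(s),u)$, and so is not retained. Thus
$$\mathcal E_p\ge Q(A_{s,u})\ge\frac hn-\Delta(\mathcal A_p)\ge\alpha_n-\Delta(\mathcal A_p).$$
If no test point is retained, then $\mathcal E_p=1$ and the final bound still holds. Since $\mathcal E_p-\alpha_n$ has mean zero,
$$\mathbb E(\operatorname{err}(p)-\alpha)_+\le\mathbb E(\mathcal E_p-\alpha_n)_+=\mathbb E(\alpha_n-\mathcal E_p)_+\le\mathbb E\Delta(\mathcal A_p).$$
Sum this over the $G$ negative exponents, add the contribution from (7), and apply (6) and Lemma A.3. ∎

### Proof of Theorem 3.6

A model with a constant score does not affect comparisons at finite exponents, so we may take $K=2$. Below, $n$ is large and constants depend only on $\alpha,q_-,q_+$. Give mass $1/2$ to each of the vectors $z^A,z^B$ from (5), with $1+n^{-1/2}\le v\le1+2n^{-1/2}$.

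**The critical count.** If a fraction $x$ of the $n+1$ points has type $B$, the ratio in (5) is
$$r(x)=\frac{(1-x)e^{-1}+xe}{(1-x)e^v+xe^{-v}}.$$
The derivative of $\log r$ on $[0,1]$ lies between two positive constants, and $\log r(1/2)=O(n^{-1/2})$. On $[q_-,q_+]$ we have
$$\kappa(q)=O(n^{-1/2}),\qquad-\kappa'(q)=\int_1^v\frac{t}{\sinh^2(qt)}\,dt\ge c_1n^{-1/2}.$$
So the equation $\log r\big(\tau/(n+1)\big)=\kappa(q)$ has a unique solution $\tau(q)$, which satisfies
$$|\tau(q)-n/2|\le C_1\sqrt n,\qquad-\tau'(q)\ge c_2\sqrt n. \tag{8}$$
The solution is strictly increasing in $v$, because $\kappa$ increases with $v$ and $r(x)$ decreases with $v$ for $x$ near $1/2$. We can therefore choose $v$ so that $\tau(q)$ is not an integer at any grid point.

Let $\nu(q)=\lfloor\tau(q)\rfloor$, and let $N_B\sim\operatorname{Bin}(n,1/2)$ count the calibration points of type $B$. By (5), at a grid exponent $-q$:

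- if $N_B>\nu(q)$, type $B$ has the larger aggregated score, whichever type is tested;
- if $N_B<\nu(q)$, type $A$ has the larger aggregated score, whichever type is tested;
- if $N_B=\nu(q)$, the tested type has the larger aggregated score.

Let $\mathcal N$ be the set of values of $\nu$ on the grid, excluding $\nu(q_-)$. The derivative bound in (8) gives $|\mathcal N|\ge c_3\min\{G,\sqrt n\}$. By the first bound in (8) and the de Moivre–Laplace theorem, each of these values has probability at least $c_4/\sqrt n$. Hence
$$\mathbb P(N_B\in\mathcal N)\ge c_3c_4\min\{1,G/\sqrt n\}. \tag{9}$$

**Removing ties.** Multiply each score vector by its own independent uniform variable on $[1,1+\epsilon]$. There are finitely many counts and grid points, so for small $\epsilon$ all the strict comparisons between types persist. Points of one type are now ordered by their multipliers, at every grid exponent. There are almost surely no ties, so $\mathbb E\operatorname{err}(-q_-)=\alpha_n=h/(n+1)$.

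**The gain from selection.** If $N_B\in\mathcal N$, choose a grid point $q^*$ with $\nu(q^*)=N_B$. Otherwise set $q^*=q_-$.

Condition on a value $N_B\in\mathcal N$. Since $\alpha<1/2$, both types have at least $h$ calibration points. At $-q_-$, one type has the larger score whichever type is tested. Test points of that type receive the same decision at $-q^*$ as at $-q_-$.

A test point of the other type is always accepted at $-q_-$. At $-q^*$, it is rejected with probability $h/(N'+1)\ge\alpha_n$, where $N'$ is the calibration count of its type. Each type has probability $1/2$, so
$$\mathbb E\operatorname{err}(-q^*)\ge\alpha_n+\frac{\alpha_n}2\,\mathbb P(N_B\in\mathcal N).$$
Finally, $\alpha-\alpha_n\le1/(n+1)$ is negligible compared with (9). Lemma A.1 completes the proof. ∎

### Proof of Proposition 3.7

The first claim follows from $\overline{\mathcal C}^p\supseteq\mathcal C^p$. For the second, the acceptance region of $\mathcal C_0^p$ has the form $\{z:f_p(z/S)\le t\}$ and contains at least $n+1-h\ge(1-\alpha)n$ calibration vectors. On the pooled calibration and test sample, it agrees with a member of $\mathcal H$. Its test error is therefore at most $\alpha+\Delta(\mathcal H)$, simultaneously for all $p$. The same bound holds for the larger set $\overline{\mathcal C}^p$. Apply (6) and Lemma A.3. ∎
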